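# Structural Results and Explicit Solution for Nested Linear-Quadratic Teams with Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single decision-maker, linear-quadratic output-feedback control does not need Gaussian noise: a Riccati gain is applied to the conditional mean of the state. For two players with nested information and block-triangular dynamics, Lessard and Nayyar found the optimal finite-horizon controller under Gaussian noise. We remove the Gaussian assumption, requiring only that the noise have zero mean, finite variance and independence across time.

There are three contributions. First, for a chain of $N$ players, the optimal input is linear in the players' conditional means and in their beliefs about upstream states. Conditional means alone are not sufficient. Second, for two players we obtain the exact solution from a backward operator Riccati recursion that is always solvable. For $N$ players we give a geometrically convergent series of iterated conditional expectations. Its rate depends only on $N$ and on a noise-independent constant $\kappa$, and for two players we find the best possible rate. Third, given an oracle that samples the players' posteriors, a near-optimal action can be computed from a number of samples polylogarithmic in the horizon, when the accuracy, the dimensions, $N$ and $\kappa$ are fixed.

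## 1 Introduction

Disturbances in networked systems are often impulsive, bounded or discrete. For a single controller this changes only the filter. With several controllers, each must also forecast what the others will come to believe, and the known output-feedback solutions mostly use Gaussianity to make these forecasts linear. This raises two questions.

1. What must the players compute when the noise is not Gaussian?
2. Can the optimal strategies still be written down and evaluated efficiently?

We study these questions for a chain of $N$ linear subsystems with a common quadratic cost. Each subsystem may affect those after it, and each player passes its measurements to the players after it.

The problem is partially nested, so it reduces to a static team [2, 3]. For Gaussian noise and $N=2$, Lessard and Nayyar [1] showed that two conditional means are sufficient statistics, and obtained the gains from coupled forward and backward recursions. Infinite-horizon solutions are known for two players [4] and for chains [5]. Sufficient statistics are known for multitrees [6], and a dynamic program for a further class of partially nested problems appears in [7]. All of these works assume Gaussian noise or linear controllers.

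The closest work on non-Gaussian noise is by Afshari and Mahajan [8]. They allow several downstream agents, but the upstream state is observed perfectly. Downstream agents then have no private knowledge about it, and the forward–backward coupling of [1] disappears. For static quadratic problems with general distributions, solutions by iteration go back at least to Başar [9], and series of higher-order expectations are familiar in economics [10]. To our knowledge, the problem of [1] has not been solved for general noise.

The paper has three main contributions, all for zero-mean, finite-variance noise that is independent across time.

- Section 4 gives the form of the optimal strategies for $N$ players, and shows that the sufficient statistics of [1] fail without Gaussianity.
- Section 5 gives the exact two-player solution (Theorem 6), which contains that of [1]. It also gives a series solution for $N$ players (Theorem 9), with a matching lower bound on the rate when $N=2$.
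- Section 6 treats computation. For two players and Gaussian noise, we replace a dense solve costing $O(Tn^6)$ by $O(\sqrt\kappa\log(1/\varepsilon))$ sweeps costing $O(Tn^3)$ each. Here $T$ is the horizon, $n$ bounds the dimensions and $\varepsilon$ is the accuracy. For general noise we give an algorithm that uses a posterior sampling oracle.

## 2 Notation

As in [1], all matrices and dimensions may vary with time. We omit the index $t$ and write a subscript $+$ for $t+1$. Such equations, and sums over $t$, range over $0\le t\le T-1$. Signals may have dimension zero.

Superscripts select blocks of a vector, as in $x^k$, $x^{<k}$ and $x^{\ge k}$. Blocks of a matrix are written $A_{21}$ or $P^{21}_+$. A superscript in parentheses is a label. Bold capitals denote operators on square-integrable random vectors.

## 3 Problem statement

The system is
$$x_+=Ax+Bu+w,\qquad y=Cx+v,\tag{1}$$
where every signal has $N$ blocks and $A,B,C$ are block lower triangular. Player $k$ chooses $u^k_t$ as a Borel function of
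$$i^k_t=(y^{\le k}_{0:t-1},\,u^{\le k}_{0:t-1}).$$
The cost is
$$\mathcal J=\mathbb E\left(\sum_t\begin{bmatrix}x\\u\end{bmatrix}^{\mathsf T}\begin{bmatrix}Q&S\\S^{\mathsf T}&R\end{bmatrix}\begin{bmatrix}x\\u\end{bmatrix}+x_T^{\mathsf T}P_{\rm final}x_T\right).\tag{2}$$

> **Problem 1.** Minimize (2) over the strategies of the $N$ players.

**Main assumptions.** Let $\omega=(x_0,w_{0:T-1},v_{0:T-1})$.

- **A1.** The stage cost matrices and $P_{\rm final}$ are positive semidefinite, and $R\succ0$.
- **A2.** $\omega$ is square-integrable.
- **A3.** The vectors $x_0,(w_0,v_0),\dots,(w_{T-1},v_{T-1})$ are independent and have mean zero.

We assume A1 and A2 throughout, and say when A3 is used. The problem of [1] is the case where $N=2$, A3 holds, $\omega$ is Gaussian and $\operatorname{Cov}(v_t)\succ0$.

## 4 Structural results

Let $x^\circ,y^\circ$ be the signals of (1) when $u=0$. Let $\mathcal F^k_t$ be generated by the first $k$ blocks of $y^\circ_{0:t-1}$. Write $\mathbb E^k_t=\mathbb E(\,\cdot\mid\mathcal F^k_t)$ and $\mathbb E^0_t=0$.

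For a deterministic input sequence $\alpha$, let $[\alpha,\alpha]$ be its cost when $\omega=0$, and let $[\cdot,\cdot]$ be the associated bilinear form. This form is positive definite, because the state is zero when the first nonzero input is applied and $R\succ0$.

Let $\mathcal S$ be the space of square-integrable inputs for which each $u^k_t$ is $\mathcal F^k_t$-measurable. It is a Hilbert space under $\langle u,u'\rangle=\mathbb E[u,u']$. We begin with the standard reduction of [2, 3].

**Lemma 2.** *Under every strategy, $i^k_t$ generates $\mathcal F^k_t$. The inputs produced by strategies of finite cost are exactly the elements of $\mathcal S$. There is a unique optimal input $u^*$, and*
$$\mathcal J(u)=\mathcal J^*+\|u-u^*\|^2\qquad(u\in\mathcal S).\tag{3}$$

**Proof.** By triangularity, $(y_t-y^\circ_t)^{\le k}$ is a linear function of $u^{\le k}_{0:t-1}$. Induction on $t$ gives the first claim, and shows that every suitably measurable input comes from a strategy. The realized cost has the form $|\zeta+\Theta u|^2$, with $\zeta$ linear in $\omega$ and $\Theta$ an injective matrix. So the cost is finite exactly when $u$ is square-integrable, and the projection theorem gives (3). ∎

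### 4.1 Structural result for a downstream group

Fix $k$. Write $\uparrow$ for the blocks $<k$ and $\downarrow$ for the blocks $\ge k$. The Riccati recursion of players $k,\dots,N$ is
$$\begin{aligned}
H&=R_{\downarrow\downarrow}+B_{\downarrow\downarrow}^{\mathsf T}F_+B_{\downarrow\downarrow},\\
J&=-H^{-1}(B_{\downarrow\downarrow}^{\mathsf T}F_+A_{\downarrow\downarrow}+S_{\downarrow\downarrow}^{\mathsf T}),\\
F&=Q_{\downarrow\downarrow}+A_{\downarrow\downarrow}^{\mathsf T}F_+A_{\downarrow\downarrow}-J^{\mathsf T}HJ,\qquad F_T=(P_{\rm final})_{\downarrow\downarrow}.
\end{aligned}\tag{4}$$
Put $A_J=A_{\downarrow\downarrow}+B_{\downarrow\downarrow}J$. We add the label $(k)$ when needed. The centralized solution is $P=F^{(1)}$, $K=J^{(1)}$.

For a sequence $\nu$, define the input sequence $\Phi_k\nu$ by
$$\Phi_k\nu=\begin{bmatrix}0\\J\xi+H^{-1/2}\nu\end{bmatrix},\qquad \xi_+=A_J\xi+B_{\downarrow\downarrow}H^{-1/2}\nu,\qquad\xi_0=0.\tag{5}$$
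When $\omega=0$ it produces the state $(0,\xi)$. Completing squares gives $[\Phi_k\nu,\Phi_k\nu]=\sum_t|\nu|^2$.

Following [4, 5], let $\mathcal S_k\subset\mathcal S$ consist of the $\mathcal F^k$-adapted inputs with $u^\uparrow=0$. Then $\mathcal S=\mathcal S_1+\dots+\mathcal S_N$. Since (5) is causally invertible, $\mathcal S_k$ consists of the inputs $\Phi_k\nu$ with $\nu$ square-integrable and $\mathcal F^k$-adapted.

Along any trajectory of (1), set $\lambda_T=(P_{\rm final})_{\downarrow\uparrow}x_T^\uparrow$ and
$$\begin{aligned}
\mu&=F_+(A_{\downarrow\uparrow}x^\uparrow+B_{\downarrow\uparrow}u^\uparrow+w^\downarrow)+\lambda_+,\\
\lambda&=A_J^{\mathsf T}\mu+(Q_{\downarrow\uparrow}+J^{\mathsf T}S_{\uparrow\downarrow}^{\mathsf T})x^\uparrow+(S_{\downarrow\uparrow}+J^{\mathsf T}R_{\downarrow\uparrow})u^\uparrow,\\
r&=-H^{-1}(B_{\downarrow\downarrow}^{\mathsf T}\mu+S_{\uparrow\downarrow}^{\mathsf T}x^\uparrow+R_{\downarrow\uparrow}u^\uparrow),\\
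g&=H^{1/2}(u^\downarrow-Jx^\downarrow-r).
\end{aligned}\tag{6}$$

**Lemma 3.** *Replacing $u$ by $u+\Phi_k\nu$ changes the realized cost by $\sum_t(2\nu^{\mathsf T}g^{(k)}+|\nu|^2)$. Hence, for $u\in\mathcal S$, the orthogonal projection of $u-u^*$ onto $\mathcal S_k$ is $\Phi_k(\mathbb E^k_tg^{(k)}_t)_t$. In particular, $u$ is optimal if and only if*
$$\mathbb E^k_tg^{(k)}_t=0\qquad\text{for all }k,t.\tag{7}$$

**Proof.** Let $p_T=(P_{\rm final}x_T)^\downarrow$ and
$$p=(Qx+Su)^\downarrow+J^{\mathsf T}(S^{\mathsf T}x+Ru)^\downarrow+A_J^{\mathsf T}p_+.$$
Summation by parts shows that the part of the change that is linear in $\nu$ is
$$2\sum_t\nu^{\mathsf T}H^{-1/2}\big((S^{\mathsf T}x+Ru)^\downarrow+B_{\downarrow\downarrow}^{\mathsf T}p_+\big).$$

We claim that $p=Fx^\downarrow+\lambda$. This holds at time $T$. If it holds at $t+1$, then $p_+=F_+(A_{\downarrow\downarrow}x^\downarrow+B_{\downarrow\downarrow}u^\downarrow)+\mu$. By (4), the coefficient of $u^\downarrow$ in $p$ is then zero and that of $x^\downarrow$ is $F$. The remaining terms are $\lambda$.

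The same substitution gives $(S^{\mathsf T}x+Ru)^\downarrow+B_{\downarrow\downarrow}^{\mathsf T}p_+=H^{1/2}g$, which proves the first statement. Comparison with (3) gives $\langle u-u^*,\Phi_k\nu\rangle=\mathbb E\sum_t\nu^{\mathsf T}g$ for adapted $\nu$, and the rest follows. ∎

We record from this proof that
$$p=Fx^\downarrow+\lambda=(Qx+Su)^\downarrow+A_{\downarrow\downarrow}^{\mathsf T}p_++J^{\mathsf T}H^{1/2}g.\tag{8}$$

### 4.2 Joint structural result

Let $\mathcal H_t$ be generated by $x_0$ and the noise before time $t$, and let $\mathcal N_t$ be generated by the remaining noise. Under A3 they are independent. So, for any $\sigma$-field $\mathcal G\subset\mathcal H_t$ and integrable $\psi$,
$$\begin{aligned}
\mathbb E(\psi\mid\mathcal H_t)&=\mathbb E(\psi\mid\mathcal G)&&\text{if $\psi$ is $\mathcal G\vee\mathcal N_t$-measurable},\\
\mathbb E(\psi\mid\mathcal G\vee\mathcal N_t)&=\mathbb E(\psi\mid\mathcal G)&&\text{if $\psi$ is $\mathcal H_t$-measurable}.
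\end{aligned}\tag{9}$$
Let $\pi^k_t$ be the conditional law of $x_t$ given $i^k_t$, and let $z^{(k)}_t$ be its mean.

**Theorem 4.** *Under A3, there are Borel functions $\varphi^{(k)}_t$ such that the optimal input satisfies*
$$u^*=Kz^{(1)}+\sum_{k=2}^N\begin{bmatrix}0\\ J^{(k)}\big(z^{(k)}-z^{(k-1)}\big)^{\ge k}+\displaystyle\int\varphi^{(k)}(i^{k-1},x^{<k})\,(\pi^k-\pi^{k-1})(dx)\end{bmatrix}.\tag{10}$$
*In the $k$th term, the zero occupies the blocks $<k$.*

**Proof.** Write $u^*_t=\sum_k(\mathbb E^k_t-\mathbb E^{k-1}_t)u^*_t$. Since $r^{(1)}_t$ is linear in $w_{t:T-1}$, condition (7) shows that the first term is $Kz^{(1)}$.

For $k\ge2$, the blocks $<k$ of the $k$th term vanish. By (7), the others equal
$$J^{(k)}(z^{(k)}-z^{(k-1)})^{\ge k}+(\mathbb E^k_t-\mathbb E^{k-1}_t)r^{(k)}_t.$$
The first $k-1$ subsystems and their players form a closed system. Hence $r^{(k)}_t$, and likewise $\lambda^{(k)}_t$, is $\mathcal G\vee\mathcal N_t$-measurable for $\mathcal G=\sigma(i^{k-1}_t,x^{<k}_t)$. By (9), $\mathbb E(r^{(k)}_t\mid\mathcal H_t)$ is a function $\varphi^{(k)}_t(i^{k-1}_t,x^{<k}_t)$. Conditioning on $i^k_t$ and on $i^{k-1}_t$ gives (10). ∎

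### 4.3 Conditional means are not sufficient

We use the following *relay problem* twice. Take $N=2$, $T=3$, a number $\kappa>1$, and $\rho=\sqrt{1-1/\kappa}$. The only measurements are $y^2_0$ and $y^1_1$. The only inputs are the scalars $a=u^2_1$ and $b=u^1_2$. Subsystem 1 is uncontrolled, and subsystem 2 only stores $x^2_2=a$. For a component $s$ of $x^1_1$, the cost is
$$\mathbb E\big(\kappa^{-1}(a-s)^2+(b-\rho a)^2\big).\tag{11}$$
The optimality conditions are $b=\rho\,\mathbb E(a\mid y^1_1)$ and $a=\mathbb E(\kappa^{-1}s+\rho b\mid y^2_0)$.

**Example 5.** Let $s,\sigma,h$ be independent. Here $s$ and $\sigma$ are fair signs, and $h$ equals $0$ with probability $1/3$ and $2$ otherwise. Set
$$x^1_0=s,\qquad y^2_0=(s,\,h-\mathbb Eh),\qquad x^1_1=(s,\,s+\sigma h),\qquad y^1_1=s+\sigma h.$$
This satisfies A3. At time 1 the conditional means are $z^{(1)}=0$ and $z^{(2)}=(s,s)$.

Suppose the optimal $a$ were a function of these means. By symmetry and uniqueness, $a=cs$. Since $\mathbb E(s\mid y^1_1=\pm1)=0$, we get $b=\rho cs$ when $|y^1_1|=3$ and $b=0$ otherwise. The condition on $a$ now reads $c=\kappa^{-1}$ when $h=0$, and $c=\kappa^{-1}+\rho^2c/2$ when $h=2$. This is impossible. So no function of the two means, linear or not, is optimal.

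## 5 Explicit solution

One constant measures the coupling between the players. Fix $k\ge2$ and a time $\tau$. Let $\alpha$ be a deterministic input on $[0,\tau-1]$ that uses only players $k,\dots,N$. With $\omega=0$, let $\alpha^{(k)}$ be its continuation by the feedback $J^{(k)}$, and $\alpha^{(1)}$ its continuation by $K$. Define $\kappa\ge1$ as the least number such that
$$[\alpha^{(k)},\alpha^{(k)}]\le\kappa\,[\alpha^{(1)},\alpha^{(1)}]\qquad\text{for all }k,\tau,\alpha.\tag{12}$$
It is finite because $[\cdot,\cdot]$ is positive definite. Put $\rho=\sqrt{1-1/\kappa}$. For the relay problem, these are the constants in (11).

The constant is easy to compute. Write $\alpha^{(k)}=\Phi_k\nu$, where $\nu$ vanishes from time $\tau$ on. The two costs in (12) differ by $\xi_\tau^{\mathsf T}\Delta_\tau\xi_\tau$, where $\Delta=F-P_{\downarrow\downarrow}\succeq0$. So (12) says that
$$\xi_\tau^{\mathsf T}\Delta_\tau\xi_\tau\le\rho^2\sum_{t<\tau}|\nu_t|^2,\qquad\text{equivalently}\qquad Z_\tau^{1/2}\Delta_\tau Z_\tau^{1/2}\preceq\rho^2I,\tag{13}$$
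where $Z_0=0$ and $Z_+=A_JZA_J^{\mathsf T}+B_{\downarrow\downarrow}H^{-1}B_{\downarrow\downarrow}^{\mathsf T}$.

The constant $\kappa$ does not depend on the noise or the sensors. If $c\ge1$ and $F^{(k)}_t\preceq c(P_t)_{\downarrow\downarrow}$ for all $k,t$, then $\kappa\le c$. In particular, $\kappa$ is bounded independently of $T$ for time-invariant data with a positive definite stage cost and stabilizable pairs $(A_{kk},B_{kk})$.

### 5.1 Two players

Let $N=2$. The matrices $F,J,H,A_J,\Delta,Z$ now refer to $k=2$. Write $\hat z=z^{(1)}$, $z=z^{(2)}$ and $z^\circ_t=\mathbb E^2_tx^\circ_t$. Define
$$\mathcal G_t=\mathcal F^1_t\vee\sigma(x^1_t),\qquad \Pi_t=\mathbb E(\,\cdot\mid\mathcal G_t)-\mathbb E^1_t.$$
The range $\mathcal E_t$ of the projection $\Pi_t$ consists of the square-integrable functions of $(i^1_t,x^1_t)$ with mean zero given $i^1_t$. On this space define
$$\mathbf C_t=\Pi_t\mathbb E^2_t,\qquad\text{so that}\qquad 0\preceq\mathbf C_t\preceq I.$$
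This is the covariance of Player 2's belief about $x^1$, as seen by Player 1. Indeed, for scalar $\psi\in\mathcal E_t$ we have $\mathbb E(\psi\,\mathbf C\psi)=\mathbb E\big(\int\psi\,d(\pi^2-\pi^1)\big)^2$. Finally, put
$$e=x^1-\hat z^1,\qquad c=A_{21}e-B_{22}J(x^2-z^2)+w^2,\qquad m^1=\mathbb E^1_+(A_{11}e+w^1).$$

None of $\mathcal G,\Pi,\mathbf C,e,c,m^1$ depends on the strategies. This is because Player 1 knows $(x-x^\circ)^1$ and Player 2 knows $x-x^\circ$.

**Theorem 6.** *Let $N=2$ and assume A1–A3. The optimal controller is*
$$\begin{aligned}
u&=K\hat z+\begin{bmatrix}0\\J(z^2-\hat z^2)+\mathbb E^2\varphi\end{bmatrix},\\
\hat z_+&=(A+BK)\hat z+m,&&\hat z_0=0,\\
z_+&=Az+Bu+z^\circ_+-Az^\circ,&&z_0=0.
\end{aligned}\tag{14}$$
*Here $\varphi$ and $m^2$ are determined by the forward recursion*
$$\begin{aligned}
\chi_0&=\Pi_0x^2_0,&\eta&=A_J\chi+B_{22}\mathbf C\varphi,\\
\chi_+&=\Pi_+(\eta+c),& m^2&=\mathbb E^1_+(\eta+c),
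\end{aligned}\tag{15}$$
*and the backward recursion*
$$\begin{aligned}
\bar\mu&=F_+A_{21}e+\Pi\big(\bar\lambda_++P^{21}_+m^1-\Delta_+m^2\big),\\
\bar\lambda&=A_J^{\mathsf T}\bar\mu+(Q_{21}+J^{\mathsf T}S_{12}^{\mathsf T})e,\qquad\bar\lambda_T=P_{\rm final}^{21}e_T,\\
\varphi&=-H^{-1}(B_{22}^{\mathsf T}\bar\mu+S_{12}^{\mathsf T}e).
\end{aligned}\tag{16}$$
*These equations have exactly one solution with $\chi_t,\eta_t,\bar\mu_t,\bar\lambda_t,\varphi_t\in\mathcal E_t$.*

*To find it, put $\mathbf N=B_{22}H^{-1}B_{22}^{\mathsf T}\mathbf C$. Starting from $\mathbf X_T=0$ and $l_T=P^{21}_{\rm final}e_T$, compute*
$$\begin{aligned}
\mathbf Y&=\Pi\,(\mathbf X_+\Pi_++\Delta_+\mathbb E^1_+),\\
\mathbf X&=A_J^{\mathsf T}(I-\mathbf{YN})^{-1}\mathbf YA_J,\\
\gamma&=F_+A_{21}e+\Pi(l_++P^{21}_+m^1)-\mathbf Y\big(c-B_{22}H^{-1}S_{12}^{\mathsf T}\mathbf Ce\big),\\
l&=A_J^{\mathsf T}(I-\mathbf{YN})^{-1}\gamma+(Q_{21}+J^{\mathsf T}S_{12}^{\mathsf T})e.
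\end{aligned}\tag{17}$$
*The inverses exist on $\mathcal E_t$ for every noise law. The solution is then obtained in one forward pass from*
$$\bar\mu=(I-\mathbf{YN})^{-1}(\gamma-\mathbf YA_J\chi).\tag{18}$$

**Proof.** We show that the optimal input satisfies (14)–(16), and then solve these equations.

*The controller.* Along the optimal trajectory, use (6) with $k=2$ to define
$$\chi=\Pi x^2,\qquad\bar\mu=\Pi\mu,\qquad\bar\lambda=\Pi\lambda,\qquad\varphi=\Pi r.$$
By (9), $(\mathbb E^2-\mathbb E^1)r=\mathbb E^2\varphi$. So the proof of Theorem 4 gives the first line of (14). The third line holds because $z-z^\circ=x-x^\circ$. Define $m$ by the second line. Its first block agrees with the $m^1$ defined above.

*The forward recursion.* From (1) and the first line of (14),
$$x^2_+-\big((A+BK)\hat z\big)^2=A_J(x^2-\hat z^2)+B_{22}\mathbb E^2\varphi+c.$$
The sum of the first two terms on the right is $\mathcal H_t$-measurable, and its conditional mean given $\mathcal G_t$ is $\eta$. Since $\mathcal G_{t+1}\subset\mathcal G_t\vee\mathcal N_t$, (9) lets us replace that sum by $\eta$ when conditioning on $\mathcal G_{t+1}$ or $\mathcal F^1_{t+1}$. Applying $\Pi_+$ and $\mathbb E^1_+$ gives (15).

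*The backward recursion.* Compare (8) for $k=2$ with the second block of (8) for $k=1$. The terminal values agree and $A_{12}=0$. So $p^{(2)}_t-(p^{(1)}_t)^2$ is a linear combination of the vectors $g^{(1)}_s,g^{(2)}_s$ with $s\ge t$. By (7), $\mathbb E^1_t$ annihilates all of them. Also $\mathbb E^1_t\lambda^{(1)}_t=0$, because $\lambda^{(1)}_t$ is linear in $w_{t:T-1}$. Therefore
$$\mathbb E^1\lambda=(P\hat z)^2-F\hat z^2=P^{21}\hat z^1-\Delta\hat z^2.$$

By (9), $\mathbb E(\lambda_+\mid\mathcal H_{t+1})=\bar\lambda_++\mathbb E^1_+\lambda_+$. Since $\Pi_t$ annihilates $\mathcal F^1_t$-measurable vectors,
$$\Pi\lambda_+=\Pi\big(\bar\lambda_++P^{21}_+m^1-\Delta_+m^2\big).$$
Now apply $\Pi$ to (6), using $\Pi x^1=e$, $\Pi u^1=0$ and $\Pi w=0$. This gives (16).

*Solvability of (17).* We show by backward induction that
$$\mathbf X\succeq0,\qquad Z^{1/2}\mathbf XZ^{1/2}\preceq\rho^2I.$$
This holds at time $T$. Suppose it holds at $t+1$. For $\psi\in\mathcal E_t$,
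$$\mathbb E(\psi^{\mathsf T}\mathbf Y\psi)=\mathbb E\big((\Pi_+\psi)^{\mathsf T}\mathbf X_+\Pi_+\psi\big)+\mathbb E\big((\mathbb E^1_+\psi)^{\mathsf T}\Delta_+\mathbb E^1_+\psi\big).$$
On $\mathcal E_t$, the operator $\mathbf Y$ is self-adjoint and positive semidefinite. The projections $\Pi_+$ and $\mathbb E^1_+$ have orthogonal ranges. So (13) and the induction hypothesis give $Z_+^{1/2}\mathbf YZ_+^{1/2}\preceq\rho^2I$, or equivalently $\mathbf Y^{1/2}Z_+\mathbf Y^{1/2}\preceq\rho^2I$.

Put $\mathbf D=\mathbf Y^{1/2}\mathbf N\mathbf Y^{1/2}\succeq0$. Since $\mathbf C\preceq I$, we have $Z_+\succeq A_JZA_J^{\mathsf T}+\mathbf N$. Hence
$$0\preceq\mathbf Y^{1/2}A_JZA_J^{\mathsf T}\mathbf Y^{1/2}\preceq\rho^2I-\mathbf D\preceq\rho^2(I-\mathbf D).\tag{19}$$
In particular $\mathbf D\preceq\rho^2I$ with $\rho<1$. So $I-\mathbf D$ is invertible, and therefore so is $I-\mathbf{YN}$. Moreover,
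$$\mathbf X=A_J^{\mathsf T}\mathbf Y^{1/2}(I-\mathbf D)^{-1}\mathbf Y^{1/2}A_J\succeq0.$$
By (19), $\|(I-\mathbf D)^{-1/2}\mathbf Y^{1/2}A_JZ^{1/2}\|\le\rho$. This completes the induction.

*Uniqueness.* Take any solution of (15)–(16). The relation $\bar\lambda=l-\mathbf X\chi$ holds at time $T$. If it holds at $t+1$, then
$$\bar\mu=F_+A_{21}e+\Pi(l_++P^{21}_+m^1)-\mathbf Y(\eta+c)=\gamma-\mathbf YA_J\chi+\mathbf{YN}\bar\mu.$$
This gives (18), and then the relation at time $t$. Starting from $\chi_0$, equations (18), (16) and (15) now determine all the variables. ∎

For non-Gaussian models, the coordinator argument in [1, §4.3] leads to an optimization over arbitrary maps from Player 2's belief to its action. In Problem 1 that map is affine, and Player 2's information enters the recursion for $\mathbf X$ only through $\mathbf C$. If both players know $x^1$, then $\mathcal E_t=\{0\}$ and $\varphi=0$. Then (14) has the form found in [8], for one downstream agent.

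**Corollary 7 (Gaussian noise).** *Suppose also that $\omega$ is Gaussian and $\operatorname{Cov}(v_t)\succ0$. Then the coupled recursions of [1, Theorem 12] have exactly one solution, and (14) is the controller of [1, Theorem 10].*

**Proof.** The optimal strategy is linear [2], so all the variables above are linear in $\omega$. The linear elements of $\mathcal E_t$ are the matrix multiples of $e_t$. Let $M$ be the Kalman gain of subsystem 1 and $A_M=A_{11}+MC_{11}$. Then $m^1=-M(C_{11}e+v^1)$ and $e_+=A_Me+w^1+Mv^1$.

If $\varphi=\hat K^{21}e$, then (15) gives $m^2=-\hat L^{21}(C_{11}e+v^1)$ for a unique matrix $\hat L^{21}$. Taking covariances of $\eta+c$ with $e_+$ and with $C_{11}e+v^1$ yields the forward recursion of [1, Theorem 12], with $\hat\Sigma^{21}=\mathbb E(\chi e^{\mathsf T})$. For such an $m$, (16) is solved by $\bar\lambda=\hat P^{21}e$ and
$$\bar\mu=\big(F_+A_{21}+\hat P^{21}_+A_M-P^{21}_+MC_{11}+\Delta_+\hat L^{21}C_{11}\big)e.$$
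This is the backward recursion of that theorem.

So the optimal trajectory yields a matrix solution, and every matrix solution yields a solution of (15)–(16). The latter determines $\hat L^{21}$, and hence the other matrices. ∎

### 5.2 Any number of players

Assumption A3 is not needed for the upper bounds in this subsection. Let $\mathcal P_k$ be the orthogonal projection of $\mathcal S$ onto $\mathcal S_k$, and put $\mathcal A=\sum_k\mathcal P_k$. We bound its spectrum with the stable-splitting argument from the theory of Schwarz methods [11]. The work lies in constructing a splitting whose constant does not depend on the noise.

**Lemma 8.** *The spectrum of $\mathcal A$ lies in $[1/(4N\kappa),\,N]$. If $N=2$, it lies in $[1-\rho,1+\rho]\cup\{2\}$.*

**Proof.** Fix $u\in\mathcal S$ and $1\le k<N$. We construct an $\mathcal F^k$-adapted input $U_k$ with
$$U_k^{\le k}=u^{\le k},\qquad\|U_k\|^2\le\kappa\|u\|^2.\tag{20}$$

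For $0\le s<T$, apply $\mathbb E^k_s-\mathbb E^k_{s-1}$ to the whole sequence $u$, with $\mathbb E^k_{-1}=0$. Call the result $\delta_s$. These are martingale differences, so $\sum_s\|\delta_s\|^2\le\|u\|^2$.

The part $\alpha$ of $\delta_s$ before time $s$ uses only players $k+1,\dots,N$, because $u^{\le k}_t$ is $\mathcal F^k_{s-1}$-measurable for $t<s$. Put $\delta'_s=\delta_s-\alpha^{(k+1)}$.

For each realization, the optimal continuation $\alpha^{(1)}$ is $[\cdot,\cdot]$-orthogonal to every sequence that vanishes before $s$. Write $\delta_s=\alpha^{(1)}+a$ and $\alpha^{(k+1)}=\alpha^{(1)}+b$. Both sums are orthogonal, so (12) gives $\|b\|^2\le(\kappa-1)\|\alpha^{(1)}\|^2$. By Cauchy–Schwarz,
$$\|\delta'_s\|=\|a-b\|\le\|a\|+\sqrt{\kappa-1}\,\|\alpha^{(1)}\|\le\sqrt\kappa\,\|\delta_s\|.$$

Each $\delta'_s$ vanishes before time $s$ and is a deterministic linear function of $\delta_s$. So the $\delta'_s$ are $\mathcal F^k$-adapted and mutually orthogonal. Their first $k$ blocks are those of $\delta_s$. Thus $U_k=\sum_s\delta'_s$ satisfies (20).

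Put $U_0=0$ and $U_N=u$. Then $U_k-U_{k-1}$ lies in $\mathcal S_k$ and has norm at most $2\sqrt\kappa\|u\|$. Hence
$$\|u\|^2=\sum_k\langle\mathcal P_ku,U_k-U_{k-1}\rangle\le\langle u,\mathcal Au\rangle^{1/2}\sqrt{4N\kappa}\,\|u\|.$$
This proves the lower bound. The upper bound $N$ is immediate.

Now let $N=2$. On $\mathcal S_1\cap\mathcal S_2$ we have $\mathcal A=2I$. Let $\mathcal S'_k$ be the orthogonal complement of this intersection in $\mathcal S_k$. Take $a\in\mathcal S'_1$ and $b\in\mathcal S'_2$, and apply (20) to $u=a+b$. Then $U_1-a\in\mathcal S_1\cap\mathcal S_2$, so
$$\|a\|^2\le\|U_1\|^2\le\kappa\|a+b\|^2.$$
Minimizing over multiples of $b$ gives $|\langle a,b\rangle|\le\rho\|a\|\|b\|$. The bijection $\mathcal B:(a,b)\mapsto a+b$ from $\mathcal S'_1\oplus\mathcal S'_2$ onto $\mathcal S'_1+\mathcal S'_2$ therefore satisfies $(1-\rho)I\preceq\mathcal B^*\mathcal B\preceq(1+\rho)I$. On its range, $\mathcal A=\mathcal B\mathcal B^*$. ∎

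Stack sequences $\nu^{(1)},\dots,\nu^{(N)}$ into $\nu$, with blocks indexed by the pairs $i=(k,t)$. Define
$$\Phi\nu=\sum_k\Phi_k\nu^{(k)},\qquad\nu^{\mathsf T}G\nu'=[\Phi\nu,\Phi\nu'],\qquad\mathbf E=\operatorname{diag}(\mathbb E^k_t).$$
The deterministic matrix $G$ comes from the $N$ uncoupled recursions (4), and $0\preceq G\preceq NI$. Let $u^0$ be the best linear strategy and $\mathcal J_{\rm lin}$ its cost. Both depend only on the second moments of $\omega$. Let $g$ stack the vectors $g^{(k)}_t$ along $u^0$.

Let $\mathcal V_0$ be the affine functions of $\omega$, and put $\mathcal V_m=\mathcal V_{m-1}+\sum_{k,t}\mathbb E^k_t\mathcal V_{m-1}$. A strategy has *order $m$* if the entries of its input lie in $\mathcal V_m$. Thus it combines expectations of expectations, nested at most $m$ deep.

**Theorem 9.** *Under A1 and A2, the optimal input is*
$$u^*=u^0-\frac1N\sum_{j\ge0}\Phi\Big(I-\frac1N\mathbf EG\Big)^j\mathbf Eg,\tag{21}$$
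*and the series converges geometrically in $\mathcal S$. For every $m\ge1$, some strategy of order $m$ satisfies*
$$\mathcal J-\mathcal J^*\le4e^{-2m/(N\sqrt\kappa)}(\mathcal J_{\rm lin}-\mathcal J^*).\tag{22}$$
*If $N=2$ and $m\ge2$, the factor on the right can be replaced by $4\vartheta^{m-1}$, where $\vartheta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.*

**Proof.** Lemma 3 gives $\mathcal A(u^0-u^*)=\Phi\mathbf Eg$. The definition of $G$ gives $\mathcal A\Phi\nu=\Phi\mathbf EG\nu$ whenever $\nu=\mathbf E\nu$. Expanding $\mathcal A^{-1}$ in powers of $I-\mathcal A/N$, as Lemma 8 permits, gives (21).

For a polynomial $p(\lambda)=1+\sum_{j=1}^mp_j\lambda^j$, the input
$$u^p=u^*+p(\mathcal A)(u^0-u^*)=u^0+\Phi\sum_{j=1}^mp_j(\mathbf EG)^{j-1}\mathbf Eg\tag{23}$$
has order $m$. On an interval $[\lambda_0,\lambda_1]\subset(0,\infty)$, the scaled Chebyshev polynomial of degree $m$ with $p(0)=1$ satisfies
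$$|p|\le2\left(\frac{\sqrt{\lambda_1/\lambda_0}-1}{\sqrt{\lambda_1/\lambda_0}+1}\right)^m\le2e^{-2m\sqrt{\lambda_0/\lambda_1}}$$
[12]. With Lemma 8 and (3), this gives (22).

For $N=2$, multiply the polynomial of degree $m-1$ for $[1-\rho,1+\rho]$ by $1-\lambda/2$. On the spectrum, the product is bounded by $2q^{m-1}$, where $q=\rho/(1+\sqrt{1-\rho^2})=\sqrt\vartheta$. If $\rho=0$, use $(1-\lambda)(1-\lambda/2)$. ∎

The rate $\vartheta$ cannot be improved. The construction combines the information pattern of Rubinstein's electronic mail game [13] with the tridiagonal quadratic used in lower bounds for gradient methods [14].

**Proposition 10.** *For every $\kappa>1$ and $m\ge0$, there is a two-player problem satisfying A1–A3, with $T=3$, finite-valued noise and coupling constant $\kappa$, in which every strategy of order $m$ satisfies*
$$\mathcal J-\mathcal J^*\ge\tfrac12\vartheta^{m+1}(\mathcal J_{\rm lin}-\mathcal J^*)>0.$$

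**Proof.** Use the relay problem. Let $j$ be uniform on $\{0,\dots,L-1\}$, with $L\ge m+2$. Let $\sigma,\sigma'$ be fair signs, with all three variables independent. Let $j_{\rm e}$ and $j_{\rm o}$ be the even and odd members of $\{j,j+1\}$. The upstream state is constant:
$$x^1=\big(\sigma(j_{\rm e}+1),\ \sigma(j_{\rm o}+1),\ \sigma\sigma',\ s\big),\qquad s=\sigma'\mathbf 1_{\{j=0\}}.$$
Player 2 measures the first and third entries, and Player 1 the second and third. So they learn $(\sigma,\sigma',j_{\rm e})$ and $(\sigma,\sigma',j_{\rm o})$ respectively.

Split random variables according to their parities in $\sigma$ and $\sigma'$. This splitting is orthogonal and commutes with every $\mathbb E^k_t$. The optimal input lies in the same part as $s$, the part that is even in $\sigma$ and odd in $\sigma'$. Inputs in this part have the form $a=\sigma'f_{j_{\rm e}}$, $b=\sigma'f_{j_{\rm o}}$. Their squared norm is
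$$\frac1L\sum_{j=0}^{L-1}\big(f_j^2+f_{j+1}^2-2\rho f_jf_{j+1}\big),\tag{24}$$
a sum of nonnegative terms.

The optimality conditions are $f_0-\rho f_1=\kappa^{-1}$, $f_L=\rho f_{L-1}$, and $2f_i=\rho(f_{i-1}+f_{i+1})$ for $0<i<L$. Since $q=\sqrt\vartheta$ satisfies $q+q^{-1}=2/\rho$, the solution $f^*_i$ is a nonzero multiple of $q^i+q^{2L-i}$.

The corresponding part of $\mathcal V_0$ is spanned by $s$, and each conditional expectation extends the support in $j$ by at most one. So this part of an input of order $m$ has $f_i=0$ for $i>m$. By (3), its excess cost is at least the contribution of the terms $j>m$ to (24) at $f^*$. As $L\to\infty$, the ratio of this contribution to $\|u^*\|^2$ tends to $q^{2m+2}=\vartheta^{m+1}$.

Take $L$ large. We have $\|u^*\|^2=\mathcal J(0)-\mathcal J^*\ge\mathcal J_{\rm lin}-\mathcal J^*$. The last difference is positive, since linear strategies have order $0$. ∎

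## 6 Efficient computation

In this section, $n$ bounds the dimensions of $x$, $u$ and $y$.

### 6.1 Forward and backward sweeps

The recursions (15)–(16) can also be run alternately. Alternation of this kind was proposed, with numerical evidence, for a related problem in [15].

Let $\mathcal D$ be the space of square-integrable $\mathcal F^2$-adapted sequences $d$ with $\mathbb E^1_td_t=0$, normed by $\|d\|_H^2=\mathbb E\sum_td^{\mathsf T}Hd$. Let $u(d)$ be the input given by the first line of (14), with $d$ in place of $\mathbb E^2\varphi$ and with $\hat z,z$ the resulting conditional means. A *sweep* runs (15) with $\Pi d$ in place of $\mathbf C\varphi$, then runs (16), and returns $\mathbb E^2\varphi$. The optimal value $d^*$ of $\mathbb E^2\varphi$ is a fixed point.

**Theorem 11.** *Let $N=2$ and assume A1–A3. Then $\mathcal J(u(d))-\mathcal J^*\le\|d-d^*\|_H^2$. The sweep is affine, and its linear part is self-adjoint with spectrum in $[0,\rho^2]$. With Chebyshev acceleration, $O(\sqrt\kappa\log(2/\varepsilon))$ sweeps reduce $\|d-d^*\|_H$ by a factor $\varepsilon\in(0,1)$.*

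**Proof.** The input $u^*+\Phi_2H^{1/2}(d-d^*)$ has excess cost $\|d-d^*\|_H^2$ and satisfies $(I-\mathbb E^1)(u^2-Jz^2)=d$. Adding an element of $\mathcal S_1$ preserves this identity. By Lemma 3, the best such addition makes $\mathbb E^1u=K\hat z$. It therefore produces $u(d)$, which proves the first claim.

For the linear part, set $e,c,m^1,\chi_0$ to zero. Let $d$ produce $m^2$ and the output $d'$. Let tildes denote the forward variables produced by another sequence $\tilde d$. From (15) and (16),
$$\mathbb E(\tilde\chi^{\mathsf T}\bar\lambda)-\mathbb E(\tilde d^{\mathsf T}Hd')=\mathbb E(\tilde\eta^{\mathsf T}\bar\mu)=\mathbb E(\tilde\chi_+^{\mathsf T}\bar\lambda_+)-\mathbb E\big((\tilde m^2)^{\mathsf T}\Delta_+m^2\big).$$
Summing over $t$ gives
$$\mathbb E\sum_t\tilde d^{\mathsf T}Hd'=\mathbb E\sum_t(\tilde m^2)^{\mathsf T}\Delta_+m^2.$$
So the linear part is self-adjoint and positive semidefinite.

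Let $\xi_+=A_J\xi+B_{22}d$ with $\xi_0=0$. Induction using (9) gives $\chi=\Pi\xi$ and $m^2_t=(\mathbb E^1_{t+1}-\mathbb E^1_t)\xi_{t+1}$. Applying (13) to each realization,
$$\mathbb E\sum_t(m^2)^{\mathsf T}\Delta_+m^2\le\rho^2\sum_t\sum_{s\le t}\mathbb E\big|H_s^{1/2}(\mathbb E^1_{t+1}-\mathbb E^1_t)d_s\big|^2\le\rho^2\|d\|_H^2.$$
The fixed-point equation thus has condition number at most $\kappa$, and the last claim follows from [12]. ∎

In the Gaussian setting of Corollary 7, a sweep is one pass through each matrix recursion of [1, Theorem 12] and costs $O(Tn^3)$. The block-tridiagonal system in [1] has blocks of size $O(n^2)$, so its dense factorization costs $O(Tn^6)$.

### 6.2 General noise

For general noise, even the centralized controller requires a nonlinear filter. We therefore assume a *posterior oracle*. Given $(k,t)$ and a value of $(y^\circ_{0:t-1})^{\le k}$, it draws $\omega$ from the corresponding conditional law. The players share a random seed independent of $\omega$. We evaluate (23) by the random-walk method of von Neumann and Ulam [16].

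**Theorem 12.** *Assume A1, A2 and a posterior oracle. For $0<\varepsilon<1$, put*
$$D=1+\lceil\log_2T\rceil,\qquad m=\Big\lceil\tfrac12N\sqrt\kappa\,\ln\frac8\varepsilon\Big\rceil,\qquad M=\Big\lceil\frac2\varepsilon(81NnD^2)^m\Big\rceil.$$
*There is a randomized strategy with expected cost at most $\mathcal J^*+\varepsilon\mathcal J_{\rm lin}$ in which each player makes at most $NmM$ oracle calls per time step. For fixed $N,n,\kappa,\varepsilon$, this number is polylogarithmic in $T$.*

**Proof.** *Transition probabilities.* Give a pair of indices $i=(k,t)$, $j=(k',s)$ level $0$ if $t=s$. Otherwise, its level is the position of the highest binary digit in which $t$ and $s$ differ, counted from $1$. There are at most $D$ levels. The pairs of each level form rectangles with disjoint row sets and disjoint column sets.

The submatrix of $G$ on each rectangle has rank at most $Nn$. At level $0$ this follows from its size. At other levels, some time $\tau$ separates the two index sets. Trajectories (5) started at or after $\tau$ vanish before $\tau$. Those started before $\tau$ are determined afterwards by $k$ and $\xi_\tau$, which gives the rank bound. Since $\|G\|\le N$, each such submatrix has squared Frobenius norm at most $N^3n$.

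For $G_{ij}\ne0$, let $q_{ij}$ be $\|G_{ij}\|_F^2$ divided by $D\sum_{j'}\|G_{ij'}\|_F^2$. The sum runs over the $j'$ for which $(i,j')$ has the same level as $(i,j)$. Put $q_{ij}=0$ otherwise. Then
$$\sum_jq_{ij}\le1,\qquad\sum_{i:\,q_{ij}>0}\frac{\|G_{ij}\|_F^2}{q_{ij}}\le\beta^2,\qquad\text{where }\beta^2=N^3nD^2.\tag{25}$$

*The estimator.* From $i_1=i$, draw indices $i_2,\dots,i_m$ with transition probabilities $q$, stopping with the leftover probability. Put $\omega_0=\omega$. Draw $\omega_j$ from the oracle, conditional on the information of index $i_j$ taking the value that it has at $\omega_{j-1}$. The first draw uses only the information available at index $i$. Let
$$Y_{i,j}=\frac{G_{i_1i_2}}{q_{i_1i_2}}\cdots\frac{G_{i_{j-1}i_j}}{q_{i_{j-1}i_j}}\;g_{i_j}(\omega_j),$$
or zero if the walk has stopped. The conditional mean of $Y_{i,j}$ given $\omega$ is block $i$ of $(\mathbf EG)^{j-1}\mathbf Eg$.

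*The variance.* Given the indices, each $\omega_j$ has the law of $\omega$. So (25) gives
$$\sum_i\mathbb E|Y_{i,j}|^2\le\beta^{2(j-1)}\sum_i\mathbb E|g_i|^2\le\beta^{2(j-1)}N\mathcal J_{\rm lin}.$$
For the last step, take $\nu=-g^{(k)}$ in Lemma 3 and use the fact that realized costs are nonnegative.

Let $p$ be the polynomial used for (22). Its roots are positive, so $1+\sum_j|p_j|\beta^j=p(-\beta)$. At $x\ge1$, the Chebyshev polynomial of degree $m$ lies between $1$ and $(2x)^m$. With $\lambda_0=1/(4N\kappa)\le N/4$ and $\beta\ge N$, this gives
$$p(-\beta)\le\Big(\frac{2(N+\lambda_0+2\beta)}{N-\lambda_0}\Big)^m\le\Big(\frac{9\beta}N\Big)^m.$$

Let $\tilde\nu_i$ be the average of $M$ conditionally independent copies of $\sum_jp_jY_{i,j}$, and apply the input $\tilde u=u^0+\Phi\tilde\nu$. Player $k$ needs only the blocks of $\tilde\nu$ belonging to players $1,\dots,k$ up to the current time. It can compute these from its own information and the shared seed.

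The conditional mean of $\tilde u$ given $\omega$ is $u^p$. Minkowski's inequality and $\|G\|\le N$ give
$$\mathbb E\|\tilde u-u^p\|^2\le\frac{N^2p(-\beta)^2}{\beta^2M}\mathcal J_{\rm lin}\le\frac\varepsilon2\mathcal J_{\rm lin}.$$
By (22), $\|u^p-u^*\|^2\le\frac\varepsilon2\mathcal J_{\rm lin}$. The cross term has mean zero, so (3) completes the proof. ∎

## 7 Concluding remarks

The two-player solution of Lessard and Nayyar extends to zero-mean, finite-variance noise that is independent across time. The gains $K$ and $J$ are unchanged. The off-diagonal matrices in their coupled recursions become functions of the upstream state and of Player 1's information, and the covariance of Player 2's estimate becomes the covariance of its belief.

Three limits remain. For non-Gaussian noise, (17) generally acts on function spaces, so we do not obtain an exact $O(T)$ algorithm. The sampling bound assumes a posterior oracle, and its exponent grows with $N\sqrt\kappa\log(1/\varepsilon)$. For $N>2$ we have a series rather than a Riccati solution, and we do not know whether the dependence on $N$ in (22) is necessary.
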